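# Echelon with Feedback

Claude

*Autonomous unpublished manuscript*

**A cube-root convergence bound for spectral clipping at average rank r, with no condition on the tail**

## Abstract

Jain's Echelon optimizer replaces Muon's polar factor by a rank-$r$ head and a rescaled tail. Its convergence theorem assumes that little alignment is lost in the tail. We remove this assumption and improve the worst-case dependence on the width, by fixing the clipping threshold and storing the clipped direction as the momentum.

Let $f$ be a function of an $m\times n$ matrix that is $L$-smooth in the spectral norm, with initial gap at most $\Delta$, and let $s=\min(m,n)$. With exact gradients and tuned parameters, the expected average nuclear norm of the gradient over $T$ steps is at most $21\,(s/r)^{1/3}\sqrt{2L\Delta/T}$. The head has expected average rank at most $r$, so an average step costs $O(mnr\log s)$. We also prove that Echelon's exact clip needs a factor of order $(s/r)^{1/2}$ in the worst case. The number of steps therefore drops from order $s/r$ to order $(s/r)^{2/3}$ times Muon's.

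For gradient errors of nuclear norm at most $\sigma$, our noise floor is $6\sigma$ at every width and rank. The cube-root bound extends to any norm within a factor $\sqrt s$ of the Euclidean norm, given a separation routine for its ball. For deterministic gradient-only methods built from gradients and low-rank corrections, we prove a lower bound with factor $(s/r)^{1/4}$. The gap between the exponents $1/4$ and $1/3$ remains open. All results are in exact arithmetic.

## 1 Introduction

Muon [9] moves each weight matrix along the polar factor of its momentum. On objectives that are smooth in the spectral norm, with exact gradients, it reaches a gradient of nuclear norm $\varepsilon$ in $O(L\Delta/\varepsilon^2)$ steps. The corresponding bound for momentum SGD is $s$ times larger [10]. With classical matrix multiplication a Muon step is also $s$ times more expensive, so the two bounds on total work agree.

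Echelon [8] is designed to sit between these methods, at a cost of $O(mnr)$ per step. Its rate has Muon's order provided that every direction keeps a fixed share of the polar factor's alignment with the momentum. Without that hypothesis Echelon can need $s/r$ times as many steps as Muon, and the saving disappears.

This paper shows that head–tail updates can save work in the worst case too. We subtract whatever is clipped from the momentum buffer, so that it does not have to be clipped again. Each clipped direction can then be charged to a decrease of the objective. This keeps the head small while the momentum averages over many steps.

**Contributions.**

- **Method** (Section 3). A head–tail update with a fixed threshold, a frame grown by random power iterations, and feedback into the momentum.
- **Convergence** (Theorems 1 and 2). For spectrally smooth objectives, a rate with factor $(s/r)^{1/3}$ at expected average rank $r$. Nothing is assumed about the tail, the frame or the accuracy of a norm estimate.
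- **Other norms** (Theorem 3). The factor $s^{1/3}$ for any norm of Euclidean distortion $\sqrt s$, with $O(1)$ separation calls per step on average.
- **Lower bounds** (Theorem 4). The factor $(s/r)^{1/2}$ for exact Echelon, and $(s/r)^{1/4}$ for deterministic gradient-only methods that add average rank $r$ to the span of the gradients.

**Table 1. Worst-case bounds at a glance.** Gradients are exact, $\varepsilon^2\le L\Delta/16$, multiplication is classical and constants are omitted. Steps and total work are in units of $L\Delta/\varepsilon^2$.

| Method | Steps | Optimizer work per step | Total optimizer work |
|---|---|---|---|
| Muon [10] | $1$ | $mns$ | $mns$ |
| Momentum SGD [10] | $s$ | $mn$ | $mns$ |
| Exact Echelon (Theorem 4) | at least $s/r$ | $mnr$ | at least $mns$ |
| With feedback (Theorem 2) | $(s/r)^{2/3}$ | $mnr\log s$, expected average | $mn\,s^{2/3}r^{1/3}\log s$ |

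**Main findings.** A direction need not be well aligned with the current gradient at every step. At $r=1$ and fixed $L\Delta/\varepsilon^2$, a whole run with exact gradients uses $O(s^{2/3}\log s)$ matrix–vector products in expectation. For large $s$, this is fewer than the $s$ products needed to read one general matrix.

**Organization.** Section 2 recalls Echelon's theorem. Section 3 gives the method, Section 4 the theorems and Section 5 the costs. Sections 6–9 cover limitations, related work, open questions and conclusions. The proofs are in Appendix A.

## 2 Background: what Echelon's theorem gives and what it assumes

We write $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Matrices are oriented as $s\times l$ with $2\le s\le l$.

### 2.1 Certified directions

Jain calls a direction $d$ $(\alpha,\beta)$-certified for a momentum $M$ if $\langle M,d\rangle\ge\alpha\|M\|_*$ and $\|d\|_2\le\beta$. For step size $\eta$, momentum parameter $\mu$ and gradient errors of nuclear norm at most $\sigma$, Theorem 1 of [8] gives

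$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|_*\le\frac{\Delta}{\alpha\eta T}+\frac{L\eta\beta^2}{2\alpha}+\frac{\alpha+\beta}{\alpha}\Big(\frac{\mu L\eta\beta}{1-\mu}+\sigma\Big).\tag{1}$$

The right side is smallest at $\mu=0$. With the best $\eta$ it then equals $(\beta/\alpha)\sqrt{2L\Delta/T}+(1+\beta/\alpha)\sigma$.

### 2.2 The tail hypothesis

Theorem 2 of [8] applies (1) to Echelon. It obtains $\beta=\sqrt2$ by assuming a contractive head factor and a tail scale no smaller than the tail's norm. It obtains $\alpha$ by assuming a bound on the alignment lost in the tail.

The last assumption is a real restriction. With an exact frame and scale, Echelon maps each singular value $\sigma_i$ to $\min(1,\sigma_i/\sigma_{r+1})$. We call this *exact Echelon*. Suppose $M$ has $r+1$ singular values equal to $1$ and the rest equal to $\sqrt{(r+1)/s}$. Then the direction is $M$ itself, and $\alpha/\beta\le2\sqrt{(r+1)/s}$.

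## 3 Echelon with feedback

### 3.1 Feeding the direction back

Fix $\eta,\tau>0$ and $\mu\in[0,1)$. Starting from $d_{-1}=0$, and given gradient estimates $\hat g_t$, we iterate

$$z_t=\mu\tau d_{t-1}+\hat g_t,\qquad z_t=\tau d_t+c_t,\qquad x_{t+1}=x_t-\eta d_t.\tag{2}$$

The middle equation splits the buffer $z_t$ into a retained part $\tau d_t$ and a discarded part $c_t$. When the split is an exact spectral clip, (2) is the recursion of Musec [12], up to scaling and initialization. We use an inexact split whose cost is governed by the size of $c_t$.

### 3.2 Growing the frame

The direction has Echelon's form, $QP+Y/\tau$, with an orthonormal frame $Q$, a head factor $P$ and a tail $Y$. Echelon fixes the rank and estimates $\tau$. We fix $\tau$ and enlarge the frame until a power iteration fails to find a tail direction of size $2\tau$.

### 3.3 Reference algorithm

Below, $\operatorname{clip}$ replaces each singular value $\sigma_i$ by $\min(1,\sigma_i)$, and $p=\lceil3\log_2s\rceil+2$.

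**Algorithm 1.** One step, given $\hat g$ and the previous direction $d$.

1. Set $Z\leftarrow\mu\tau d+\hat g$ and $Y\leftarrow Z$. Let $Q$ be empty.
2. While $Y\ne0$:
   - Draw a fresh $h\sim\mathcal N(0,I_s)$. Let $v$ be the unit vector along $Y^\top(YY^\top)^{p-1}h$.
   - If $\|Yv\|<2\tau$, leave the loop.
   - Otherwise append $u=Yv/\|Yv\|$ to $Q$ and set $Y\leftarrow Y-u(u^\top Y)$.
3. Set $H\leftarrow Q^\top Z$ and $P\leftarrow\operatorname{clip}(H/\tau)$.
4. Set $d\leftarrow QP+Y/\tau$ and $x\leftarrow x-\eta d$.

Let $q_t$ be the number of columns of $Q$ at step $t$. The loop uses at most $(2p+1)(q_t+1)$ matrix–vector products. Counting the SVD of the head at the usual $O(q_t^2l)$, the step costs $O(mn(q_t+1)\log s)$.

## 4 Theory: a rate without an alignment hypothesis

### 4.1 Setting and definitions

As in [8], the general result is stated in an abstract geometry. Take a finite-dimensional Euclidean space with norm $|\cdot|$, and a second norm $N$ with dual $D$. Assume that, for some $s\ge1$,

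$$D(x)\le\sqrt s\,|x|\quad\text{for all }x.$$

In the *spectral geometry*, $|\cdot|$, $N$ and $D$ are the Frobenius, spectral and nuclear norms.

The objective $f$ is differentiable and may be nonconvex. For given $L,\Delta>0$ it satisfies

$$D(\nabla f(x)-\nabla f(y))\le L\,N(x-y),\qquad f(x_0)-\inf f\le\Delta.\tag{3}$$

The gradient estimates satisfy

$$\hat g_t=\nabla f(x_t)+b_t+\xi_t,\qquad D(b_t)\le\sigma,\qquad\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad\mathbb E|\xi_t|^2\le\nu^2,\tag{4}$$

where $\mathcal F_t$ is the history before $\hat g_t$ is drawn. The case $\nu=0$ is the noise model of [8].

Call the splits in (2) *$\beta$-admissible* if, for every $t$,

$$\Lambda_t:=\langle c_t,d_t\rangle\ge D(c_t),\qquad\mathbb E\,N(d_t)^2\le\beta^2.\tag{5}$$

Thus $d_t$ has to be aligned only with the discarded part. For a horizon $T\ge1$, put

$$G_T=\frac1T\sum_{t<T}\mathbb E\,D(\nabla f(x_t)),\qquad a=\sqrt{\frac{2L\Delta}{T}},\qquad S=a+\sigma.$$

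For $r\in[1,s]$, the *default settings* are

$$\eta=\frac{a^2}{\beta LS},\qquad\tau=\frac{3\beta S}{2r},\qquad1-\mu=\Big(\frac rs\Big)^{1/3}\Big(\frac aS\Big)^{4/3}.\tag{6}$$

### 4.2 Main theorems

**Theorem 1 (Feedback rate).** *Assume (3) and (4), and run (2) with $\beta$-admissible splits. Put $\delta=1-\mu$ and*

$$\Gamma=\frac{\Delta}{\eta T}+\frac{L\eta\beta^2}{2}+\beta\sigma+\frac{\nu^2}{2\tau}.$$

*Then $\frac1T\sum_{t<T}\mathbb E\Lambda_t\le\Gamma$, and*

$$G_T\le\Gamma+2\sqrt{2s\delta\tau\Gamma}+\frac\mu\delta\Big(L\eta\beta+\frac{\sqrt{2L\Delta}}{T}\Big)+\sigma.\tag{7}$$

In (1), momentum only increases the bound. In (7), the width enters only through the product $s\delta$, so a longer memory offsets a larger width.

**Theorem 2 (Cube-root rate at average rank $r$).** *In the spectral geometry, assume (3) and (4), let $r\in[1,s]$, and run Algorithm 1.*

*(a) If $\nu=0$, the default settings with $\beta=3$ give, for every $T\ge1$,*

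$$G_T\le21\Big(\frac sr\Big)^{1/3}a^{2/3}(a+\sigma)^{1/3}+6\sigma.$$

*In particular, exact gradients give $G_T\le21\,(s/r)^{1/3}\sqrt{2L\Delta/T}$.*

*(b) Let $0<\varepsilon\le\sqrt{L\Delta}$, $\sigma\le(r/s)^{1/3}\varepsilon$ and $B=s\nu^2/\varepsilon^2$. The settings in Appendix A.4 give $G_T\le35\varepsilon$ whenever*

$$T\ge\frac{L\Delta}{\varepsilon^2}\max\Big\{\Big(\frac sr\Big)^{2/3},\ \sqrt{\frac{sB}{r}},\ B\Big\}.$$

*In both cases $\frac1T\sum_{t<T}\mathbb Eq_t\le r$, so the expected total optimizer work is $O(Tmnr\log s)$.*

The next result uses no matrix structure. A *separation routine with gap $\beta\ge2$* takes a point $d$. It either certifies that $N(d)\le\beta$, or returns $w$ with $D(w)\le1$ and $\langle w,d\rangle\ge2$.

**Theorem 3 (Any norm with a separation routine).** *Assume $N(x)\le|x|\le\sqrt s\,N(x)$ for all $x$, and assume (3) and (4) with $\nu=0$. Given a separation routine with gap $\beta$, there is a deterministic splitting rule for which (2), with the default settings at $r=1$, satisfies*

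$$G_T\le(6\beta+3)\,s^{1/3}a^{2/3}(a+\sigma)^{1/3}+2\beta\sigma.$$

*The run makes at most $(21+2\beta)T$ separation calls, with $O(1)$ vector operations per call.*

For example, take the spectral norm on a linear subspace of matrices, such as those with a given sparsity pattern or convolutional structure. Linear minimization over its unit ball is in general a semidefinite program. Separation needs only a top singular pair $(u,v)$, with $w$ the orthogonal projection of $uv^\top$ onto the subspace.

### 4.3 Lower bounds

Work in the spectral geometry with $x_0=0$. We consider deterministic methods that see only gradient estimates. Such a method has *rank budget $R$* if, on every sequence of answers, $x_0,\dots,x_{T-1}$ lie in the span of the answers and $R$ rank-one matrices. These matrices may depend on the answers in any way.

**Theorem 4 (Lower bounds).** *Fix $L,\Delta>0$ and $T\ge1$. Consider either*

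*(i) exact Echelon at rank $r<s$, with exponential-average or Nesterov momentum and any step sizes, and put $k=r+1$; or*

*(ii) a method with rank budget $R$, and put $k=R+1$.*

*There is an $f$ satisfying (3) on which the method, given exact gradients, has*

$$\|\nabla f(x_t)\|_*=\sqrt{\frac{L\Delta}{8+18Tk/s}}\qquad\text{for all }t<T.$$

*In case (i), suppose also that $\rho=3\sqrt{k/s}\le1/2$ and $0<\sigma\le\rho\sqrt{L\Delta/8}$. Then some $f$ satisfying (3), with gradient errors of nuclear norm at most $\sigma$, keeps $\|\nabla f(x_t)\|_*\ge\sigma/(2\rho)$ for all $t$.*

For $T\ge s/(r+1)$, exact Echelon can therefore be held at gradient norm at least $\sqrt{s/(26(r+1))}\,\sqrt{L\Delta/T}$. Its noise floor can be of order $\sigma\sqrt{s/r}$. Theorem 2(a) improves both by a power of $s/r$, so no sharper analysis of exact Echelon could give that theorem.

In case (ii), take $R=rT$ and $T=\lfloor\sqrt{s/r}\rfloor$, with $r\le s$ a positive integer. The gradient norm then stays at least $\sqrt{L\Delta/44}$. Any guarantee $C\sqrt{L\Delta/T}$ valid for all $T$ in this class thus has $C=\Omega((s/r)^{1/4})$.

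The upper bound is also attained within this class. If $v$ in Algorithm 1 is an exact top right singular vector, the method is deterministic and Theorem 2(a) holds without expectations. Halting it before the total head rank exceeds $rT$ then changes no run on a valid instance.

## 5 Where feedback fits: the cost model

With exact gradients, Theorem 2 trades gradient calls against matrix–vector products. Up to constants, each unit of $L\Delta/\varepsilon^2$ takes $(s/r)^{2/3}$ gradients and $s^{2/3}r^{1/3}\log s$ products in expectation. At $r=s$ the gradient count is Muon's. At $r=1$ the optimizer work on a square layer is $O(s^{8/3}\log s)$ per unit, against $s^3$ for the other rows of Table 1.

With unbiased noise, a natural competitor is Muon with minibatches of size $\max(s/r,B)$. It also spends $O(mnr)$ per sample, and the usual analysis gives $O((s/r+B)L\Delta/\varepsilon^2)$ samples. The bound of Theorem 2(b) is never larger in order, and it is smaller when $1+B\ll s/r$.

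The term $B$ is unavoidable. Zhang and Lin [17, Theorem 3.1] prove that $\Omega(sL\Delta\nu^2/\varepsilon^4)$ gradient calls are needed under unbiased noise with $\mathbb E\|\xi\|_*^2\le\nu^2$. Their result requires $\varepsilon\le c\min(\sqrt{L\Delta},\nu)$ and a long side at least of order $L\Delta/\varepsilon^2$, up to logarithms. Such noise satisfies (4).

## 6 Limitations

- **A gap remains.** For the class in Section 4.3, the best exponent lies between $1/4$ and $1/3$. We do not determine it. The lower bounds do not cover randomized methods or methods that use function values.
- **The rank is an average.** A single step can use a head much larger than $r$.
- **The gain is in the worst case.** When Echelon's hypotheses hold with $\alpha$ near one, (1) can be smaller than our bound.
- **The settings use problem constants.** They depend on $L$, $\Delta$, the noise levels, and $T$ or $\varepsilon$.
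- **The cost comparison has a limited scope.** We claim no optimality against methods that use fast matrix multiplication or process blocks or entries separately.
- **The evidence is mathematical.** The proofs assume exact arithmetic and have not been machine-checked. We ran no experiments.

## 7 Related work

**Convergence of Muon.** Kim and Oh [10] give the nuclear-norm bounds for Muon and momentum SGD in Table 1. Zhang and Lin [17] determine the stochastic complexity, and their upper bound for inexact polar factors assumes a uniform alignment constant. Peng, Wang and Yu [14] treat Nesterov momentum and finitely many Newton–Schulz steps under Frobenius smoothness.

**Low-rank relatives.** The head–tail form and its orthogonal norm bound come from Jain [8]. Dion [1] retains the unused residual through error feedback, whereas (2) retains the applied direction. Orth-Dion [13] bounds the Ky Fan $r$-norm of the gradient under spectral-gap assumptions. Choudhury et al. [4] need the alignment of their randomized polar factor to stay bounded away from zero. PMRC [15] bounds the nuclear norm on a subspace plus the Frobenius norm off it. Converting the Orth-Dion or PMRC measure to the full nuclear norm loses at least a factor of order $\sqrt{s/r}$ in the worst case.

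**Clipped momentum.** Feeding back a clipped momentum is not our idea. It appears as projected online gradient descent in the conversion of Cutkosky, Mehta and Orabona [5]. Musec [12], the closest algorithm, uses it for matrices. Its analysis takes a full SVD at each step and proves Frobenius Goldstein stationarity for weakly convex objectives. MuCon [16] observes that clipping is a low-rank correction when few singular values exceed the threshold.

**Proof techniques.** Adding a kinetic energy to the objective is classical, and Chen, Li and Liu [2] use this idea for Muon. Garber and Kretzu [6] amortize separation calls against a squared-distance potential in online learning. The rule behind Theorem 3 is a dual ascent in the style of Hildreth [7]. Gap-free bounds for the power method with a random start go back to Kuczyński and Woźniakowski [11]. The constant-answer adversary in Theorem 4 follows one-dimensional arguments such as that of Chewi, Bubeck and Salim [3].

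**What is new here.** The contribution is to control the stationarity measure and the total rank of the corrections with one energy inequality. To our knowledge, the resulting $(s/r)^{2/3}$ step count is the first worst-case bound below order $s/r$ for methods that add average rank $r$ to the span of the gradients. We also know of no earlier form of Theorems 3 and 4.

## 8 Directions for future work

- **The exact exponent.** Our lower bound presents one fixed gradient. A stronger one would probably have to change the gradient's singular subspaces during the run.
- **An automatic threshold.** Adjusting $\tau$ from the observed ranks $q_t$ might remove the need to know the problem constants.
- **Formal proofs and training runs.** Theorem 1 is elementary enough to be a candidate for the Lean library of [8]. Whether the gain appears in training is untested.

## 9 Conclusion

On spectrally smooth objectives, feedback lets a head–tail optimizer converge with no condition on the tail. With exact gradients and expected average rank $r$, the worst-case factor in the rate falls from $(s/r)^{1/2}$ to $(s/r)^{1/3}$. With bounded gradient errors, the noise floor no longer depends on the width.

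## A Proofs

Write $g_t=\nabla f(x_t)$. Integrating (3) along a segment gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2N(y-x)^2.$$

Minimizing over $y$ at $x=x_0$ gives $D(g_0)\le\sqrt{2L\Delta}$.

### A.1 Proof of Theorem 1

By (3)–(5), all vectors below are square-integrable.

**Energy.** Put $e_t=d_t-\mu d_{t-1}$. By (2), $\hat g_t=c_t+\tau e_t$, and so

$$\langle\hat g_t,d_t\rangle=\Lambda_t+\frac\tau2\big(|d_t|^2-\mu^2|d_{t-1}|^2+|e_t|^2\big).$$

We have $\mathbb E\langle b_t,d_t\rangle\le\beta\sigma$. Since $d_{t-1}$ is determined by $\mathcal F_t$,

$$\mathbb E\langle\xi_t,d_t\rangle=\mathbb E\langle\xi_t,e_t\rangle\le\frac{\nu^2}{2\tau}+\frac\tau2\mathbb E|e_t|^2.\tag{8}$$

Substitute $g_t=\hat g_t-b_t-\xi_t$ in

$$f(x_{t+1})\le f(x_t)-\eta\langle g_t,d_t\rangle+\tfrac L2\eta^2N(d_t)^2.$$

Take expectations and sum over $t<T$. Because $d_{-1}=0$ and $1-\mu^2\ge\delta$, we obtain

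$$\frac1T\sum_{t<T}\mathbb E\Big[\Lambda_t+\frac{\tau\delta}{2}|d_t|^2\Big]\le\Gamma.\tag{9}$$

This proves the first claim. If $\nu=0$, the left side of (8) vanishes, and the same argument also gives

$$\frac1T\sum_{t<T}\mathbb E\Big[\Lambda_t+\frac\tau2|e_t|^2\Big]\le\Gamma.\tag{10}$$

**Recovering the gradient.** Unrolling (2) gives $\tau d_t=\sum_{j\le t}\mu^{t-j}(\hat g_j-c_j)$. Also $\delta\sum_{j\le t}\mu^{t-j}=1-\mu^{t+1}$. Therefore

$$\begin{aligned}g_t={}&\delta\tau d_t+\delta\sum_{j\le t}\mu^{t-j}(c_j-b_j)-\delta\sum_{j\le t}\mu^{t-j}\xi_j+\mu^{t+1}g_0\\&+\Big[\delta\sum_{j\le t}\mu^{t-j}(g_t-g_j)+\mu^{t+1}(g_t-g_0)\Big].\end{aligned}$$

We bound the expected $D$-norm of each of the five terms, averaged over $t<T$.

1. By (9), $\Lambda_t\ge0$ and Cauchy–Schwarz, the first contributes at most $\delta\tau\sqrt s\sqrt{2\Gamma/(\tau\delta)}=\sqrt{2s\delta\tau\Gamma}$.
2. Exchanging the sums and using $D(c_j)\le\Lambda_j$, the second contributes at most $\Gamma+\sigma$.
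3. The $\xi_j$ are martingale differences. So the third contributes at most $\sqrt s\,\delta\nu/\sqrt{1-\mu^2}\le\nu\sqrt{s\delta}$. Since $\nu^2\le2\tau\Gamma$, this is at most $\sqrt{2s\delta\tau\Gamma}$.
4. The fourth contributes at most $\mu\sqrt{2L\Delta}/(\delta T)$.
5. By (3) and (5), $\mathbb E D(g_t-g_j)\le L\eta\beta(t-j)$. Moreover $\delta\sum_{i=0}^ti\mu^i+t\mu^{t+1}\le\delta\sum_{i\ge0}i\mu^i=\mu/\delta$. So the bracket contributes at most $\mu L\eta\beta/\delta$.

Adding these bounds gives (7). ∎

### A.2 The head–tail split

**Lemma 5.** *Fix $Z$ and $\tau>0$. Let Algorithm 1 produce a frame with $q$ columns and a direction $d$, and put $c=Z-\tau d$. Then $\operatorname{rank}c\le q$,*

$$\langle c,d\rangle=\|c\|_*\ge\tau q,\qquad\text{and}\qquad\mathbb E\|d\|_2^2\le9.$$

*Proof.* **The frame.** Let $(u_j,v_j)$ be the vectors of the $j$th successful test. Let $Y_j=(I-u_ju_j^\top)Y_{j-1}$, with $Y_0=Z$. Each $u_j$ lies in the range of $Y_{j-1}$, which is orthogonal to $u_1,\dots,u_{j-1}$. Hence $Q$ has orthonormal columns, the final tail is $Y=(I-QQ^\top)Z$, and the loop runs at most $s$ tests.

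The $v_j$ are also orthonormal. The choice of $u_j$ gives $Y_jv_j=0$, and hence $Y_iv_j=0$ for all $i\ge j$. Each $v_{i+1}$ lies in the row space of $Y_i$, so it is orthogonal to $v_j$.

**The discarded part.** We have $u_j^\top Zv_j=u_j^\top Y_{j-1}v_j=\|Y_{j-1}v_j\|\ge2\tau$. Pairing $H=Q^\top Z$ with the contraction $[v_1\cdots v_q]^\top$ gives $\|H\|_*\ge2\tau q$.

Now $c=Q(H-\tau P)$ has rank at most $q$, and $Q^\top Y=0$. Therefore

$$\langle c,d\rangle=\langle H-\tau P,P\rangle=\sum_{i\le q}(\sigma_i(H)-\tau)_+=\|c\|_*\ge\|H\|_*-\tau q\ge\tau q.$$

**The norm.** Since $Q^\top Y=0$ and $\|P\|_2\le1$, we have $\|d\|_2^2\le1+\|Y\|_2^2/\tau^2$. It remains to show $\mathbb E\|Y\|_2^2\le8\tau^2$ for the final tail.

Consider one test on a nonzero matrix $Y$ with top left singular vector $y$. Put $\omega=\langle h,y\rangle^2/\|h\|^2$ and $m_i=h^\top(YY^\top)^ih$. Almost surely all $m_i$ are positive, so $v$ is well defined. By Cauchy–Schwarz the ratios $m_i/m_{i-1}$ are nondecreasing. Thus

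$$\|Yv\|^2=\frac{m_{2p}}{m_{2p-1}}\ge\Big(\frac{m_{2p}}{m_0}\Big)^{1/(2p)}\ge\|Y\|_2^2\,\omega^{1/(2p)}.\tag{11}$$

Given the earlier tests, $\zeta=\langle h,y\rangle$ is standard normal and $\omega$ is independent of $\|h\|$. We have

$$\mathbb E|\zeta|^{-1/2}\le\frac4{\sqrt{2\pi}}+\Pr(|\zeta|>1)<2,$$

and $\mathbb E\|h\|^{-1/2}\ge s^{-1/4}$ by Jensen's inequality. From $|\zeta|=\|h\|\sqrt\omega$ we get $\mathbb E\,\omega^{-1/4}\le2s^{1/4}$.

Let $\Sigma$ be the sum of $\omega^{-1/4}$ over the tests performed. Whether a test is performed is decided before its $h$ is drawn, so $\mathbb E\Sigma\le2s^{5/4}$.

The final tail is either zero or has failed its test. In both cases (11) gives $\|Y\|_2^2\le4\tau^2\Sigma^{2/p}$. Since $p\ge2+\frac52\log_2s$, Jensen's inequality yields

$$\mathbb E\|Y\|_2^2\le4\tau^2(2s^{5/4})^{2/p}\le8\tau^2.\qquad∎$$

With exact top singular vectors, the first two parts of the proof are unchanged and the final tail has $\|Y\|_2<2\tau$. Then $\|d\|_2\le3$ always, which justifies the deterministic variant in Section 4.3.

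### A.3 The default settings

**Lemma 6.** *In Theorem 1, let $\nu=0$ and $\beta\ge2$, and use (6). Put $W=(sa^2S/r)^{1/3}$. Then $\Gamma\le r\tau$ and $G_T\le(6\beta+3)W+2\beta\sigma$.*

*Proof.* Since $a^2T=2L\Delta$,

$$\Gamma=\frac{\beta S}{2}+\frac{\beta a^2}{2S}+\beta\sigma\le\frac{3\beta S}{2}=r\tau.$$

Suppose first that $\sigma\le\sqrt{2L\Delta}$, so that $S\le2\sqrt{2L\Delta}$. Because $a\le W$, we have $\Gamma\le\frac32\beta(W+\sigma)$. The other terms of (7) satisfy

$$2\sqrt{2s\delta\tau\Gamma}\le3\sqrt2\,\beta W,\qquad\frac{L\eta\beta}{\delta}=W,\qquad\frac{\sqrt{2L\Delta}}{\delta T}=\frac{WS}{\sqrt{2L\Delta}}\le2W.$$

The claim follows from $\frac32+3\sqrt2<6$ and $\frac32\beta+1\le2\beta$.

If $\sigma>\sqrt{2L\Delta}$, then for every $t<T$,

$$\mathbb E D(g_t)\le\sqrt{2L\Delta}+L\eta\beta T=\sqrt{2L\Delta}+2L\Delta/S\le2\sigma.\qquad∎$$

### A.4 Proof of Theorem 2

Lemma 5, applied conditionally on $z_t$, shows that the splits are $3$-admissible and that $q_t\le\Lambda_t/\tau$. By Theorem 1, the expected average rank is at most $\Gamma/\tau$. Part (a) is now Lemma 6 with $\beta=3$.

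For part (b), put $\lambda=(s/r)^{1/3}$ and choose

$$1-\mu=\delta=\frac1{\max(\lambda,B)},\qquad\kappa=\min\Big\{1,\sqrt{\frac r{s\delta}}\Big\},\qquad\eta=\frac{\delta\varepsilon}{3L},\qquad\tau=\frac{8\varepsilon}{s\delta\kappa}.$$

Then $\delta\le1/\lambda\le\kappa\le1$ and $B\delta\le1$. The condition on $T$ reads $T\ge L\Delta/(\varepsilon^2\delta\kappa)$. Bounding the four terms of $\Gamma$ in order,

$$\Gamma\le\big(3+\tfrac32+3+\tfrac1{16}\big)\kappa\varepsilon\le8\kappa\varepsilon.$$

Hence $\Gamma/\tau\le s\delta\kappa^2\le r$ and $s\delta\tau\Gamma\le64\varepsilon^2$. Also $3L\eta/\delta=\varepsilon$, and $\varepsilon\le\sqrt{L\Delta}$ gives $\sqrt{2L\Delta}/(\delta T)\le\sqrt2\,\varepsilon$. By (7),

$$G_T\le(8+16\sqrt2+1+\sqrt2+1)\,\varepsilon<35\varepsilon.\qquad∎$$

### A.5 Proof of Theorem 3

By duality, $|x|\le D(x)\le\sqrt s\,|x|$. The argument holds for each fixed sequence of errors $b_t$, so we omit expectations.

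**The splitting rule.** We maintain a pair $(c,\Lambda)$ with $D(c)\le\Lambda$, and measure it by

$$\Psi_t(c,\Lambda)=\langle z_t,c\rangle-\tfrac12|c|^2-\tau\Lambda.$$

At step $t$, start from $(c_{t-1},\Lambda_{t-1})$, where $(c_{-1},\Lambda_{-1})=(0,0)$. Repeat the following.

1. Multiply the pair by the scalar $\theta\ge0$ that maximizes $\Psi_t(\theta c,\theta\Lambda)$. Take $\theta=0$ if $c=0$.
2. Call the separation routine on $d=(z_t-c)/\tau$. If it certifies $N(d)\le\beta$, output $(d_t,c_t,\Lambda_t)=(d,c,\Lambda)$.
3. Otherwise it returns $w$. Replace the pair by $(c+\tau w,\Lambda+\tau)$.

Both updates preserve $D(c)\le\Lambda$. After item 1 we have $\langle z_t-c,c\rangle=\tau\Lambda$, either by stationarity in $\theta$ or because the pair is zero. This gives $\langle c,d\rangle=\Lambda$ and $\Psi_t(c,\Lambda)=\frac12|c|^2$. So the output is $\beta$-admissible.

Item 1 never decreases $\Psi_t$. Item 3 increases it by

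$$\tau^2\big(\langle w,d\rangle-\tfrac12|w|^2-1\big)\ge\tau^2/2.$$

As $\Psi_t\le\frac12|z_t|^2$, the loop ends. Lemma 6 with $r=1$ now gives the bound on $G_T$, and also $\Gamma\le\tau$.

**Counting calls.** Let $n_t$ be the number of times item 3 runs at step $t$. Using $z_t=\tau d_t+c_t$,

$$\begin{aligned}\tfrac12\tau^2n_t&\le\Psi_t(c_t,\Lambda_t)-\Psi_t(c_{t-1},\Lambda_{t-1})\\&=\tfrac12|c_t-c_{t-1}|^2+\tau\big(\Lambda_{t-1}-\langle d_t,c_{t-1}\rangle\big)\\&\le\tfrac12|c_t-c_{t-1}|^2+\tau(1+\beta)\Lambda_{t-1}.\end{aligned}$$

By (10), $\sum_t\Lambda_t\le T\tau$ and $\sum_t|e_t|^2\le2T$.

Set $\hat g_{-1}=e_{-1}=0$. For $t\ge1$ we have $|\hat g_t-\hat g_{t-1}|\le L\eta\beta+2\sigma\le\tau$, and $|\hat g_0|\le a\sqrt T+\sigma\le\tau\sqrt T$. Since $c_t=\hat g_t-\tau e_t$,

$$\sum_{t<T}|c_t-c_{t-1}|^2\le3\sum_{t<T}\big(|\hat g_t-\hat g_{t-1}|^2+\tau^2|e_t|^2+\tau^2|e_{t-1}|^2\big)\le18T\tau^2.$$

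Thus $\sum_tn_t\le(20+2\beta)T$. Each step makes one further call, the one that certifies $d_t$. ∎

### A.6 Proof of Theorem 4

Put $\rho=3\sqrt{k/s}$ and $\varepsilon^2=L\Delta/(8+2T\rho^2)$. We choose a matrix $M$ with $\|M\|_*=\varepsilon$ and answer $M$ to every query. This determines $x_0,\dots,x_{T-1}$. We then find a matrix $A$ with

$$\|A\|_*\le\rho\varepsilon,\qquad\|M-A\|_*\le2\varepsilon,\qquad\langle M-A,x_t\rangle=0\quad(t<T).\tag{12}$$

**Choosing $M$ and $A$.** If $\rho\ge1$, let $M$ be a multiple of $[I_s\ \ 0]$ and take $A=M$.

Otherwise let $M$ be diagonal, with its first $k$ diagonal entries equal to $\theta$ and the other $s-k$ equal to $\theta\sqrt{k/s}$. Choose $\theta$ so that $\|M\|_*=\varepsilon$. Then $\|M\|_F^2\le2k\theta^2$ and $\varepsilon\ge\theta\sqrt{ks}$.

In case (i), every momentum is a positive multiple of $M$, and $\sigma_1(M)=\sigma_{r+1}(M)$. So every direction is $M/\theta$, and we put $\Pi=0$. In case (ii), let $\Pi$ be the orthogonal projector onto the span of the right vectors of the $R$ rank-one matrices. In both cases $\operatorname{rank}\Pi<k$, and

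$$x_t(I-\Pi)=\gamma_tM(I-\Pi)$$

for some scalars $\gamma_t$.

Pick a unit vector $v$ supported on the first $k$ coordinates with $\Pi v=0$. Then $u=Mv/\theta$ is a unit vector and $u^\top x_tv=\gamma_t\theta$. Define

$$A=M\Pi+\frac{\|M(I-\Pi)\|_F^2}{\theta}\,uv^\top.$$

Then

$$\langle A,x_t\rangle=\langle M\Pi,x_t\rangle+\gamma_t\|M(I-\Pi)\|_F^2=\langle M,x_t\rangle.$$

Also $\|A\|_*\le k\theta+2k\theta\le\rho\varepsilon<\varepsilon$. This proves (12).

**The objective.** Put $w_0=8\varepsilon^2/L$, $w_1=2\rho^2\varepsilon^2/L$ and $\mathcal Z=\{\langle A,x_t\rangle:t<T\}$. Define

$$\varphi(z)=\int_0^z\Big(1-\frac{\operatorname{dist}(y,\mathcal Z)}{w_1}\Big)_+dy,\qquad f(x)=w_0\sin\frac{\langle M-A,x\rangle}{w_0}+\varphi(\langle A,x\rangle).$$

The derivative $\varphi'$ is $(1/w_1)$-Lipschitz. So $\nabla f$ is Lipschitz from the spectral norm to the nuclear norm, with constant at most

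$$\frac{\|M-A\|_*^2}{w_0}+\frac{\|A\|_*^2}{w_1}\le L.$$

The integral of $\varphi'$ over $\mathbb R$ is at most $Tw_1$. Hence $f(0)=0$ and $f\ge-w_0-Tw_1=-\Delta$, so (3) holds.

By (12) and $\varphi'=1$ on $\mathcal Z$, we have $\nabla f(x_t)=(M-A)+A=M$ for all $t<T$. The method is deterministic, so on $f$ it produces these same iterates. Each has gradient norm $\varepsilon$.

**The noise floor.** In case (i) with $\rho\le1/2$, the construction of $M$ and $A$ works for any $\varepsilon>0$ and gives (12) for all $t$. Take $\varepsilon=\sigma/\rho$ and omit $\varphi$ from $f$. The gap is at most $w_0\le\Delta$.

The true gradient at each iterate is now $M-A$. The answer $M$ differs from it by $A$, and $\|A\|_*\le\sigma$. Finally, $\|M-A\|_*\ge(1-\rho)\varepsilon\ge\sigma/(2\rho)$. ∎
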